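\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fa}{f^{\mathrm{aug}}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
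\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\title{Sharp diversity rates for random matrices:\\ two samples suffice for discrete Schr\"odinger operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many independent random $d\times d$ matrices $\bA^{(i)}=\bK+\bV^{(i)}$ are needed before only scalar matrices commute with all of them? Cole, Lu and Sehgal bounded the failure probability by $(d-1)c^N$ when $\bK$ is symmetric, has simple spectrum, and is added to the $N$ samples. For diagonal noise with iid entries we remove the spectral hypotheses and prove a bound which at first decays doubly exponentially in $N$. In their setting it determines the rate for large $N$ up to an absolute constant. For block tridiagonal matrices we also remove the added matrix $\bK$, and the noise need not be diagonal. For finite difference and finite element Schr\"odinger matrices with $M$ nodes per direction, in any fixed spatial dimension, the failure probability is at most $e^{-cNM}$ for large $M$ and all $N\ge2$. Two samples therefore suffice, which is optimal. For the augmented finite difference model with fair Bernoulli product potentials we find the exact exponent: the failure probability is $2^{-NM/2+O(N\log^2M)}$.
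\end{abstract}

\section{Introduction}
The \textbf{centralizer} of a set of real $d\times d$ matrices consists of the matrices that commute with every member of the set. It is \textbf{trivial} if it contains only multiples of the identity. We study the following problem of Cole, Lu and Sehgal \cite{CLS}.

\begin{problem}[Diversity]\label{prob}
Let $\cS_N=\{\bA^{(1)},\dots,\bA^{(N)}\}$ consist of independent copies of $\bA=\bK+\bV$, where $\bK$ is fixed and $\bV$ is random. Estimate
\[
f_N=\p(\cS_N\text{ has nontrivial centralizer}),\qquad
\fa_N=\p(\cS_N\cup\{\bK\}\text{ has nontrivial centralizer}).
\]
\end{problem}

As in \cite{CLS}, we call $\cS_N$ the \emph{vanilla} sample set and $\cS_N\cup\{\bK\}$ the \emph{augmented} one. Clearly $\fa_N\le f_N$. The centralizer of one matrix has dimension at least $d$, so $f_1=1$ for $d\geq2$, and no result can use fewer than two matrices.

\subsection{Notational conventions}
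Matrices and vectors are written in bold, and vector spaces are real. We put $[d]=\{1,\dots,d\}$ and $[\bA,\bX]=\bA\bX-\bX\bA$. Logarithms are natural and $d\ge2$. A random variable has \emph{atoms at most $\rho$} if it takes each value with probability at most $\rho$. The \emph{graph} of $\bK$ joins $j\ne k$ when $\bK_{jk}\neq0$ or $\bK_{kj}\ne0$. If this graph is connected, every diagonal matrix commuting with $\bK$ is scalar.

\subsection{Task diversity and earlier work}
Problem \ref{prob} comes from in-context learning. Cole, Lu, Xu and Zhang \cite{CLXZ} showed that a centralizer condition on the training tasks lets a linear transformer generalize to linear systems outside its training distribution. Bounds on $f_N$ and $\fa_N$ indicate how many training tasks such a condition requires.

The main theorem of \cite{CLS} (Theorem 2 there) assumes that $\bK$ is symmetric with distinct eigenvalues, and that its eigenvectors can be ordered so that $\p(\bu_k^T\bV\bu_{k+1}=0)\le c$. It concludes that
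\begin{equation}\label{eq:old}
\fa_N\le(d-1)c^N.
\end{equation}
Under these hypotheses alone, \eqref{eq:old} is essentially optimal. If $\bK$ is diagonal and $\bV$ is symmetric tridiagonal, with independent superdiagonal entries that vanish with probability $c$, then $\fa_N=1-(1-c^N)^{d-1}$. An improvement must therefore use the structure of the potential.

For Bernoulli potentials on a grid with $M^D$ nodes, \cite{CLS} states three further bounds. For finite differences, \eqref{eq:old} is stated with $c$ of order $M^{-1/2}$, and $f_N\le M^2c_1^{N}$ with $c_1<1$ independent of $M$. For finite elements and $D=1$, \eqref{eq:old} is stated with $c$ independent of $M$. The authors conjecture that the last bound should improve as $M$ grows, and they leave open the finite element problem for $D>1$ and without augmentation. We note that for $D>1$ the grid Laplacian has repeated eigenvalues, as one sees by permuting coordinates. This case thus needs an argument that does not assume simple spectrum. We know of no later improvement of these bounds.

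Common symmetries of a fixed matrix and a diagonal one also appear in quantum control \cite{WPS}. For tridiagonal pencils, reversal symmetry and constancy on the odd sites are known causes of reducibility \cite{Shapiro,Faust}, and our lower bounds use these two mechanisms. For Bernoulli potentials on a cycle of prime length, Lindblad and Guerrero \cite{LG} compute the probability that a repeated eigenvalue or a vanishing eigenvector entry persists at all couplings. For iid fair Bernoulli potentials on boxes, Ganguly and Nachmias \cite{GN} prove that eigenvectors have almost full support with probability $1-O(M^{-C})$, and they report a proof of full support with probability tending to one. These works do not provide exponential bounds for Problem \ref{prob} on general boxes. We address two questions.

\begin{question}
For an arbitrary matrix $\bK$ and a diagonal random potential, what governs the decay of $\fa_N$?
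\end{question}

\begin{question}
For discretized Schr\"odinger operators, do two samples suffice, and what is the true exponential rate?
\end{question}

\subsection{Summary of main contributions}
\begin{itemize}
\item Theorem \ref{thm:general} treats iid diagonal noise and every $\bK$ with connected graph, in terms of one parameter $\tau(\bK)$. If $\tau\ge C\log d$, then $O(\log\log d)$ samples suffice. For symmetric $\bK$ with simple spectrum, Proposition \ref{prop:tau} identifies $\tau$ up to a factor of two and shows that $\log(1/\fa_N)$ has order $N\tau$ for large $N$.
\item Theorem \ref{thm:layers} treats block tridiagonal matrices with $M$ layers. Each sample after the first contributes a factor exponentially small in $M$. It requires no augmentation and no spectral hypothesis, and it allows non-diagonal noise.
\item Theorem \ref{thm:FD} shows that two finite difference matrices suffice in every spatial dimension. For product potentials it gives the exact exponent of $\fa_N$ whenever $M$ is odd or the one-site law is uniform.
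\item Theorem \ref{thm:FEM} shows that two finite element matrices suffice in every spatial dimension. This settles the finite element problem of \cite{CLS}, with a bound that improves exponentially in $M$.
\end{itemize}

The parameter $\tau$ is a linear analogue of the motion of a permutation group, which governs symmetry breaking by random colourings \cite{RS}. Propagating a solution from two adjacent layers is a standard form of discrete unique continuation \cite{BK}. Exposing a potential gradually while tracking the dimension of a solution space also appears in \cite{GN}. The proof of Lemma \ref{lem:spread} adapts the Schwartz--Zippel lemma with multiplicities \cite{DKSS}. No result of these papers is needed in our proofs.

\section{Diversity results for matrix distributions}

\subsection{The augmented sample set without spectral assumptions}

\begin{assumption}\label{as:general}
We have $\bA=\bK+\bV$, where
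\begin{enumerate}
\item $\bK\in\R^{d\times d}$ is deterministic and its graph is connected;
\item $\bV$ is diagonal, and its entries are iid with atoms at most $\rho\in(0,1)$.
\end{enumerate}
\end{assumption}

Connectivity is necessary, because the coordinate projection onto a component of the graph commutes with every sample. Let $\cX$ be the space of traceless matrices commuting with $\bK$, and let $\kappa=\dim\cX$, so that $1\le\kappa<d^2$. Let $\partial_j\bX$ be the list of off-diagonal entries in row $j$ and column $j$ of $\bX$. Define
\begin{equation}\label{eq:tau}
\tau=\tau(\bK)=\min_{0\ne\cY\subseteq\cX}\frac{1}{\dim\cY}\sum_{j=1}^d\dim\partial_j\cY,
\end{equation}
where the minimum is over linear subspaces. For a line $\cY=\R\bX$, the sum counts the sites that $\bX$ couples to another site.

We always have $\tau\ge2$. Indeed, $\cX$ contains no nonzero diagonal matrix. Hence some $\dim\cY$ off-diagonal entries are independent linear functionals on $\cY$, and each of them occurs in two of the lists $\partial_j$.

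\begin{thm}\label{thm:general}
Let Assumption \ref{as:general} hold. For any $\varepsilon\in[\rho^N,1)$, put $Q=\lfloor(1-\varepsilon)/(2\varepsilon)\rfloor$. Then
\[
\fa_N\le\kappa\,\min\left\{\Big(1+\frac{\tau(1-\rho)}{2\rho}\Big)^{-N},\quad
\Big(1+\frac{\tau\varepsilon}{2}\Big)^{-Q},\quad
(8\tau\varepsilon)^{\tau/8}\right\}.
\]
\end{thm}

For a sequence of labels $\omega=(\omega_1,\dots,\omega_d)$, write
\[
\cX(\omega)=\{\bX\in\cX:\ \bX_{jk}=0\text{ whenever }\omega_j\ne\omega_k\}.
\]
The proof rests on the fact that merging labels increases the expected dimension of this space by a definite amount.

\begin{lemma}\label{lem:merge}
Let $\omega_1,\dots,\omega_d$ be iid with finitely many values. Let $\psi$ be a function of these values, applied to $\omega$ coordinatewise. For each value $z$ of positive probability, put
\[
g(z)=\frac{\p(\psi(\omega_1)=\psi(z))}{\p(\omega_1=z)}-1 .
\]
Then
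\[
\E\dim\cX(\psi(\omega))\ \ge\ \E\dim\cX(\omega)+\frac12\,\E\sum_{j=1}^d g(\omega_j)\dim\partial_j\cX(\omega).
\]
\end{lemma}

\begin{proof}
Condition on $\psi(\omega)$ and reveal $\omega_1,\dots,\omega_d$ in order. Set
\[
\cY_j=\{\bX\in\cX(\psi(\omega)):\ \bX_{kl}=0\text{ for all }k,l\le j\text{ with }\omega_k\ne\omega_l\}.
\]
These spaces decrease from $\cY_0=\cX(\psi(\omega))$ to $\cY_d=\cX(\omega)$. Let $\partial_j^<\bX=(\bX_{jk},\bX_{kj})_{k<j}$, and define $\partial_j^>$ in the same way with $k>j$.

Suppose that $\omega_1,\dots,\omega_{j-1}$ are known. Each possible value $z$ of $\omega_j$ has conditional probability $\pi_z=1/(1+g(z))$. Let $\cY^z$ be the resulting space $\cY_j$, and put $r_z=\dim\partial_j^<\cY^z$. The space $\partial_j^<\cY^z$ is supported on the indices $k<j$ with $\omega_k=z$. Hence these spaces form a direct sum inside $\partial_j^<\cY_{j-1}$. Each $\cY^z$ also contains $\cY_{j-1}\cap\ker\partial_j^<$. It follows that
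\[
\dim\cY_{j-1}-\dim\cY^z=\dim\partial_j^<\cY_{j-1}-r_z\ge\sum_{z'\ne z}r_{z'}.
\]
The conditional mean of the right side is $\sum_z(1-\pi_z)r_z=\sum_z\pi_zg(z)r_z$. Since $\cX(\omega)\subseteq\cY_j$, summing over $j$ gives
\[
\E\dim\cX(\psi(\omega))-\E\dim\cX(\omega)\ge\E\sum_jg(\omega_j)\dim\partial_j^<\cX(\omega).
\]
Revealing the labels in reverse order gives the same inequality with $\partial_j^>$. Average the two and use $\dim\partial_j\cY\le\dim\partial_j^<\cY+\dim\partial_j^>\cY$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Partition $\R$ into finitely many Borel cells, each of probability at most $\rho$ under the one-site law. Let $\omega_j$ list the cells containing $\bV^{(1)}_{jj},\dots,\bV^{(N)}_{jj}$. These labels are iid with atoms at most $\rho^N$. A traceless matrix in the centralizer of $\cS_N\cup\{\bK\}$ commutes with each $\bV^{(i)}$, so it belongs to $\cX(\omega)$. Therefore
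\[
\fa_N\le\E\dim\cX(\omega).
\]

\paragraph{Step 1: forgetting samples.} If $\psi$ forgets the last sample, then $g\ge(1-\rho)/\rho$. By Lemma \ref{lem:merge} and \eqref{eq:tau}, forgetting it multiplies the expected dimension by at least $1+\tau(1-\rho)/(2\rho)$. After $N$ such operations the dimension is $\kappa$. This proves the first bound.

\paragraph{Step 2: merging one group at a time.} Collect the label values into groups, closing each group as soon as its probability reaches $\varepsilon$. Add any values left over to the first group. This gives groups numbered $0,\dots,Q'$, with probabilities $\mu_0\in[\varepsilon,3\varepsilon)$ and $\mu_z\in[\varepsilon,2\varepsilon)$ for $z\ge1$. Since $1<(2Q'+3)\varepsilon$, we have $Q'\ge Q$.

For a set $S$ of groups containing $0$, label each site by its group and identify all groups in $S$. Let $\Phi(S)$ be the expected dimension of the corresponding subspace of $\cX$. Then $\fa_N\le\Phi(\{0\})$ and $\Phi(S)\le\kappa$.

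Suppose that $|S|=i\le Q$. The total probability $x$ of $S$ satisfies $i\varepsilon\le x<(2i+1)\varepsilon$. Choose $z\notin S$ with probability $\mu_z/(1-x)$ and merge it with $S$. For this merger, $g$ equals $\mu_z/x$ on the label $S$, equals $x/\mu_z$ on the label $z$, and vanishes elsewhere. Averaged over the choice of $z$, it is at least $\varepsilon/x$ on $S$, and it equals $x/(1-x)$ on every other label. Both numbers are at least
\[
\gamma_i=\min\{i\varepsilon,\ 1/(2i+1)\}.
\]
Averaging Lemma \ref{lem:merge} and using \eqref{eq:tau}, we find a group $z$ with $\Phi(S\cup\{z\})\ge(1+\tau\gamma_i/2)\Phi(S)$. Iteration yields
\begin{equation}\label{eq:product}
\fa_N\le\kappa\prod_{i=1}^Q(1+\tau\gamma_i/2)^{-1}.
\end{equation}
Since $2Q+1\le1/\varepsilon$, each $\gamma_i$ is at least $\varepsilon$. This proves the second bound.

\paragraph{Step 3: small $\varepsilon$.} Put $L=1/(2\varepsilon)$ and $s=\tau/4$. We may assume $L\ge\tau$, since otherwise the third bound exceeds one. For $i\ge i_0=\lceil\sqrt L\rceil$ we have $\gamma_i=1/(2i+1)$, so $\log(1+\tau\gamma_i/2)\ge s/(i+\frac12+s)$. Comparison with an integral gives
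\[
\sum_{i=1}^Q\log(1+\tau\gamma_i/2)\ge s\log\frac{Q+\frac32+s}{i_0+\frac12+s}.
\]
This also holds if $i_0>Q$, when the right side is nonpositive. The numerator is at least $L$. Since $2\le\tau\le L$, the denominator is at most $\sqrt L+\tau\le2\sqrt{L\tau}$. The sum is therefore at least $\frac\tau8\log\frac{L}{4\tau}$, and \eqref{eq:product} gives the third bound.
\end{proof}

In the setting of \eqref{eq:old}, the size of $\tau$ can be read from the eigenvectors.

\begin{prop}\label{prop:tau}
Let Assumption \ref{as:general} hold, and let $\bK$ be symmetric with distinct eigenvalues and orthonormal eigenvectors $\bu_1,\dots,\bu_d$. Put $T_j=\{a:\bu_a(j)\ne0\}$. For $\emptyset\ne\Sigma\subsetneq[d]$, call a site $j$ \emph{mixed} if $T_j$ meets both $\Sigma$ and its complement. Let $m$ be the least number of mixed sites over all $\Sigma$. Then $\kappa=d-1$ and $m/2\le\tau\le m$. If $\rho$ equals the largest atom of the one-site law and $\rho^{-N}\ge(8m)^2$, then
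\[
\rho^{Nm}\le\fa_N\le(d-1)\rho^{Nm/32}.
\]
\end{prop}

The proof is in Section \ref{sec:proofs}.

\begin{rmk}
Let $\beta\in(0,1)$ and $\Lambda=\lceil\log(\kappa/\beta)\rceil$. The second bound of Theorem \ref{thm:general}, with $\varepsilon=1/(2\Lambda+1)$, shows that
\[
\tau\ge12\Lambda\quad\text{and}\quad N\ge\frac{\log(3\Lambda)}{\log(1/\rho)}\qquad\Longrightarrow\qquad\fa_N\le\beta .
\]
This is the $O(\log\log d)$ sample bound.
\end{rmk}

\begin{rmk}
In \cite{CLS}, \eqref{eq:old} is applied by bounding below, by some $m_0$, the number of nonzero entries in each entrywise product of $\bu_k$ and $\bu_{k+1}$. A Littlewood--Offord inequality then gives $c=O(m_0^{-1/2})$. The same input gives $m\ge m_0$, so our first bound already replaces this constant by $O(m_0^{-1})$.

The gain can be much larger, even against the exact value of $c$. Suppose that the eigenvectors form a Hadamard matrix and the noise is fair Bernoulli. Then $c=\binom{d}{d/2}2^{-d}$ for every ordering, and \eqref{eq:old} has exponent of order $N\log d$. Here $m=d$, and Proposition \ref{prop:tau} gives the true order $Nd$ once $N\ge2\log_2(8d)$.
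\end{rmk}

\subsection{The vanilla sample set with two samples}
Let $d=nM$ with $M\ge2$, and divide the coordinates into $M$ \emph{layers} of size $n$. In this subsection $\bX_{jk}$ denotes an $n\times n$ block, taken to be zero if an index lies outside $[M]$.

For $\alpha\in(0,1)$, call a random $p\times p$ matrix $\bR$ \emph{$\alpha$-spread} if
\[
\E\rank\big(y\mapsto\bR G(y)-F(y)\big)\ge\alpha\rank G
\]
for every $s$, every finite-dimensional space $\cY$, and all linear maps $F,G:\cY\to\R^{p\times s}$. Adding a deterministic matrix to $\bR$ preserves this property. Lemma \ref{lem:spread} below gives a simple sufficient condition.

\begin{assumption}\label{as:layers}
We have $\bA=\bK+\bV$, where $\bK$ and $\bV$ are symmetric and block tridiagonal. For $1\le j<M$, the blocks $\bK_{j,j+1}$ and, almost surely, $\bA_{j,j+1}$ are invertible. Possibly after conditioning on an auxiliary random variable, $\bV=\bV_0+\sum_j\bR_j$, with $\bV_0$ deterministic and the $\bR_j$ independent. One of the following holds, with the case and $\alpha$ fixed.
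\begin{enumerate}
\item[(a)] $\bV_0$ is block diagonal, and $\bR_j$ is supported on layer $j$ for $j\in[M]$. The $n\times n$ matrices $\bR_j$ and the $2n\times2n$ matrices $\bR_j\oplus\bR_{j+1}$ are $\alpha$-spread. We set $\theta=1-\alpha$.
\item[(b)] $\bR_j$ is supported on layers $j,j+1$ for $1\le j<M$. This $2n\times2n$ matrix and both of its off-diagonal blocks are $\alpha$-spread. We set $\theta=1/(1+\alpha)$.
\end{enumerate}
\end{assumption}

Define
\begin{equation}\label{eq:eta}
\eta(\theta)=\min\Big\{(d^3/\theta)^{3+4\log M}\,\theta^{M/2},\quad Md^4\,\theta^{M/5-2}\Big\}.
\end{equation}
The first expression has the optimal exponent, as Theorem \ref{thm:FD} will show. The second has a polynomial prefactor and is small once $M\ge C_\theta\log d$.

\begin{thm}\label{thm:layers}
Under Assumption \ref{as:layers}, the centralizer of $\cS_N$ consists of block diagonal matrices with probability at least $1-\eta(\theta)^{N-1}$. For $\cS_N\cup\{\bK\}$, the probability is at least $1-\eta(\theta)^N$.
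\end{thm}

For $n=1$ this says that the centralizer is trivial. On a grid we will apply the theorem once in each coordinate direction.

\begin{proof}
Let $\bH=\bK$ in the augmented case. In the vanilla case, condition on $\bA^{(1)}$ and let $\bH=\bA^{(1)}$. The remaining samples are independent. It therefore suffices to show, for a single fresh sample $\bA$, that the centralizer of $\{\bH,\bA\}$ is block diagonal except with probability at most $\eta(\theta)$.

Condition on the auxiliary variable and put $\bW=\bA-\bH$. This is a deterministic matrix plus $\sum_j\bR_j$, and it is block diagonal in case (a). We will examine the last block column of a commuting matrix. Its zero pattern divides $[M]$ into $O(\log M)$ intervals, and each interval costs a factor of about $\theta^{1/2}$ per layer.

\paragraph{Step 1: two tools.} Let $\bR$ be $\alpha$-spread and put $\cY'=\{y\in\cY:\bR G(y)=F(y)\}$. With $r=\rank G$, we have $\E\dim\cY'\le\dim\cY-\alpha r$ and $\dim G(\cY')\le\min\{r,\dim\cY'\}$. Hence
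\begin{equation}\label{eq:contract}
\E\dim G(\cY')\le
\begin{cases}(1-\alpha)\dim\cY&\text{if $G$ is injective},\\ (1+\alpha)^{-1}\dim\cY&\text{in general}.\end{cases}
\end{equation}
Note that $1-\alpha\le\theta$ in both cases of the assumption.

For a block tridiagonal matrix $\bT$, the equation $[\bT,\bX]_{jk}=0$ reads
\begin{equation}\label{eq:wave}
\bT_{j,j-1}\bX_{j-1,k}+\bT_{jj}\bX_{jk}+\bT_{j,j+1}\bX_{j+1,k}
=\bX_{j,k-1}\bT_{k-1,k}+\bX_{jk}\bT_{kk}+\bX_{j,k+1}\bT_{k+1,k}.
\end{equation}
Let $\cC$ be the centralizer of $\bH$. The off-diagonal blocks of $\bH$ are invertible. Thus, on $\cC$, each of the four blocks $\bX_{j\pm1,k}$, $\bX_{j,k\pm1}$ is a fixed linear function of the other three and $\bX_{jk}$. Since $\bX_{j,M+1}=0$, induction on $t\ge0$ shows that, for $\bX\in\cC$,
\begin{equation}\label{eq:triangle}
\bX_{jM}=0\text{ for }b<j<c\quad\Longrightarrow\quad\bX_{j,M-t}=0\text{ for }b+t<j<c-t .
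\end{equation}
Here $b=-\infty$ is allowed.

\paragraph{Step 2: three events.} For $a\ge0$, let $\cF_a=\sigma(\bR_j:j\ge a)$ and
\[
\cC_a=\{\bX\in\cC:\ [\bW,\bX]_{jk}=0\text{ for all }j,k>a\}.
\]
The space $\cC_a$ is $\cF_a$-measurable and contains $\cC_0$, which is the centralizer of $\{\bH,\bA\}$. For $1\le a\le b<c\le M$, define the events
\begin{align*}
\mathcal I(a)&:\ \text{some }\bX\in\cC_0\text{ has }\bX_{aM}\ne0\text{ and }\bX_{jM}=0\text{ for }j<a,\\
\mathcal G(b,c)&:\ \text{some }\bX\in\cC_b\text{ has }\bX_{bM}\ne0\text{ and }\bX_{jM}=0\text{ for }b<j<c,\\
\mathcal W(a)&:\ \text{some }\bX\in\cC_a\text{ has }\bX_{aM}\ne0.
\end{align*}
In the next three steps we prove
\begin{align}
\p(\mathcal I(a)\mid\cF_a)&\le d^2\theta^{a-1},\label{eq:I}\\
\p(\mathcal G(b,c)\mid\cF_c)&\le d^2\theta^{(c-b)/2-1},\label{eq:G}\\
\p(\mathcal W(a)\mid\cF_b)&\le d^2\theta^{(b-a)/2-1}\qquad\text{if }b-a\le\tfrac25(M-a).\label{eq:W}
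\end{align}

\paragraph{Step 3: proof of \eqref{eq:I}.} Put $r=M-a\ge1$, and consider the deterministic space of $\bX\in\cC$ with $\bX_{jM}=0$ for $j<a$. By \eqref{eq:triangle}, $\bX_{jk}=0$ whenever $k-j>r$. Write $\bZ_j=\bX_{j,j+r}$. At position $(j,j+r+1)$, equation \eqref{eq:wave} reduces to
\begin{equation}\label{eq:diag}
\bT_{j,j+1}\bZ_{j+1}=\bZ_j\bT_{j+r,j+r+1},\qquad1\le j<a.
\end{equation}
Taking $\bT=\bH$ shows that each $\bZ_j$ is a fixed injective linear function of $\bZ_a=\bX_{aM}$.

For each $j<a$, membership in $\cC_0$ imposes a further equation on $\bZ_a$. In case (a) we use $\bW_{jj}\bZ_j=\bZ_j\bW_{j+r,j+r}$. In case (b) we use \eqref{eq:diag} with $\bT=\bW$. In both cases the coefficient on the left is $\alpha$-spread and depends only on $\bR_j$, while the coefficient on the right depends only on $\bR_{j+r}$.

Given $\cF_a$, reveal $\bR_{a-1},\dots,\bR_1$ in this order. By the injective case of \eqref{eq:contract}, each step multiplies the expected dimension of the space of admissible $\bZ_a$ by at most $\theta$. The initial dimension is at most $d^2$. On $\mathcal I(a)$ the final dimension is at least one, so Markov's inequality gives \eqref{eq:I}.

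\paragraph{Step 4: proof of \eqref{eq:G}.} Consider the space of $\bX\in\cC$ with $\bX_{jM}=0$ for $b<j<c$. Put $U=\lfloor(c-b-1)/2\rfloor$, and now write $\bZ_t=\bX_{b+t,M-t}$. By \eqref{eq:triangle}, equation \eqref{eq:wave} at position $(b+t+1,M-t)$ reduces to
\begin{equation}\label{eq:anti}
\bT_{b+t+1,b+t}\bZ_t=\bZ_{t+1}\bT_{M-t-1,M-t},\qquad0\le t<U.
\end{equation}
Taking $\bT=\bH$ shows that $\bZ_1,\dots,\bZ_U$ are fixed injective linear functions of $\bZ_0=\bX_{bM}$.

Membership in $\cC_b$ imposes $U$ further equations. In case (a) we use $\bW_{b+t,b+t}\bZ_t=\bZ_t\bW_{M-t,M-t}$ for $1\le t\le U$. In case (b) we use \eqref{eq:anti} with $\bT=\bW$. Condition on all $\bR_j$ with $j>b+U$. This includes $\cF_c$, and it fixes all coefficients on the right because $M-U>b+U$. The coefficients on the left remain independent and $\alpha$-spread. As in Step 3, a nonzero $\bZ_0$ survives with probability at most $d^2\theta^U$. Since $U\ge(c-b)/2-1$, this proves \eqref{eq:G}.

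\paragraph{Step 5: proof of \eqref{eq:W}.} The bound is trivial if $b-a\le2$. Otherwise put
\[
T=\lfloor(b-a-1)/2\rfloor,\qquad j_t=b-2t,\qquad k_t=b+3t-2\qquad(1\le t\le T).
\]
Then $j_t>a$ and $k_t>b$, and
\begin{equation}\label{eq:room}
k_T+(j_T-a)=2b-a+T-2\le a+\tfrac52(b-a)\le M.
\end{equation}
Let $G_t(\bX)$ be the submatrix in block rows $j_t,j_t+1$ and block columns $k\ge k_t$. In case (a), let $P_t=G_t$. In case (b), let $P_t(\bX)$ consist of the same rows and the columns $k\ge k_t-1$.

On $\cC$, repeated use of \eqref{eq:wave} shows that $G_t(\bX)$ linearly determines row $j_t-i$ in the columns $k\ge k_t+i$. In particular, $G_t(\bX)$ determines $P_{t+1}(\bX)$. By \eqref{eq:room}, $G_T(\bX)$ determines $\bX_{aM}$.

Let $\widetilde\bR_t=\bR_{j_t}\oplus\bR_{j_t+1}$ in case (a), and $\widetilde\bR_t=\bR_{j_t}$ in case (b). Condition on all $\bR_j$ that occur in none of the $\widetilde\bR_t$. This includes $\cF_b$, so it fixes the block columns $k>b$ of $\bW$. In case (b) it also fixes $\bR_{j_t-1}$ and $\bR_{j_t+1}$. On $\cC$, the equations $[\bW,\bX]_{jk}=0$ with $j\in\{j_t,j_t+1\}$ and $k\ge k_t$ now take the form
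\begin{equation}\label{eq:window}
\widetilde\bR_t\,G_t(\bX)=F_t(P_t(\bX))
\end{equation}
for a fixed linear map $F_t$. This is immediate in case (a). In case (b) the equations also contain $\bX_{j_t-1,k}$ and $\bX_{j_t+2,k}$, and \eqref{eq:wave} with $\bT=\bH$ expresses these blocks in terms of $P_t(\bX)$.

Let $\mathcal Z_t\subseteq\cC$ be the solution space of the first $t$ equations \eqref{eq:window}, with $\mathcal Z_0=\cC$. Given $\widetilde\bR_1,\dots,\widetilde\bR_{t-1}$, apply \eqref{eq:contract} to $\cY=P_t(\mathcal Z_{t-1})$, using the injective version in case (a). We obtain
\[
\E\dim G_t(\mathcal Z_t)\le\theta\,\E\dim P_t(\mathcal Z_{t-1}).
\]
Since $\dim P_{t+1}(\mathcal Z_t)\le\dim G_t(\mathcal Z_t)$, it follows that $\E\dim G_T(\mathcal Z_T)\le d^2\theta^T$. We have $\cC_a\subseteq\mathcal Z_T$, so $G_T(\mathcal Z_T)\ne0$ on $\mathcal W(a)$. As $T\ge(b-a)/2-1$, this proves \eqref{eq:W}.

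\paragraph{Step 6: combining the intervals.} Suppose that $\cC_0$ contains a matrix which is not block diagonal. The space $\cC_0$ is closed under transposition, so it contains an $\bX$ with a nonzero block above the diagonal. By \eqref{eq:triangle} with $b=-\infty$ and $c=M$, the set $J=\{j<M:\bX_{jM}\ne0\}$ is nonempty. Define $a_1=\min J$ and
\[
b_i=\max\{j\in J:j\le a_i+\tfrac25(M-a_i)\},\qquad a_{i+1}=\min\{j\in J\cup\{M\}:j>b_i\},
\]
stopping when $a_{s+1}=M$. Since $M-a_{i+1}<\frac35(M-a_i)$, we have $s\le s_*:=\lfloor1+2\log M\rfloor$. The matrix $\bX$ witnesses all of the events
\[
\mathcal I(a_1),\ \mathcal W(a_1),\ \mathcal G(b_1,a_2),\ \mathcal W(a_2),\ \dots,\ \mathcal W(a_s),\ \mathcal G(b_s,M).
\]
Now fix a possible sequence $(a_i,b_i)_{i\le s}$. Each of the bounds \eqref{eq:I}--\eqref{eq:W}, with $b=b_i$ for $\mathcal W(a_i)$, is conditional on a $\sigma$-field containing all later events of the list. The bounds therefore multiply, and the intersection has probability at most
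\[
d^{2(2s+1)}\theta^{a_1-1+(M-a_1)/2-2s}\le(d^2/\theta)^{2s+1}\theta^{M/2}.
\]
There are at most $M^{2s}$ sequences for each $s$. Summing over $s\le s_*$ gives at most $(Md^2/\theta)^{2s_*+1}\theta^{M/2}$, which is bounded by the first expression in \eqref{eq:eta}.

For the second expression, keep only $\mathcal I(a)\cap\mathcal W(a)$ with $a=a_1$, and use \eqref{eq:W} with $b=a+\lfloor\frac25(M-a)\rfloor$. For fixed $a$ this event has probability at most $d^4\theta^{a-1+(M-a)/5-3/2}\le d^4\theta^{M/5-2}$. A sum over $a$ completes the proof.
\end{proof}

\section{Applications to discrete Schr\"odinger operators}
We discretize $-\Delta+V$ on $[0,1]^D$ with zero boundary conditions. The mesh width is $h=1/(M+1)$ with $M\ge2$. The interior nodes are indexed by $[M]^D$, so $d=M^D$. For fixed $D$ and $\theta$, \eqref{eq:eta} gives
\[
\eta(\theta)\le\theta^{M/2-O(\log^2M)}.
\]

\subsection{Finite difference discretization}
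Let $\bK$ be any nonzero multiple of the standard $(2D+1)$-point Laplacian. Let $\mu$ be a law on $\R$ whose largest atom is $\rho\in(0,1)$, and put $q=\sum_z\mu(\{z\})^2\ge\rho^2$. We consider two kinds of potential.
\begin{enumerate}
\item[(i)] \emph{Independent potentials.} The matrix $\bV$ is diagonal, with iid entries of law $\mu$.
\item[(ii)] \emph{Separable potentials.} We have $\bV=\sum_{k=1}^{\ell}\bV_{k,1}\otimes\dots\otimes\bV_{k,D}$. The factors are diagonal $M\times M$ matrices whose diagonal entries are all iid of law $\mu$, and $\mu(\{0\})=0$.
\end{enumerate}
The potentials of \cite{CLS} are of the second kind, with a two-point law $\mu$.

\begin{thm}\label{thm:FD}
For both kinds of potential and all $D\ge1$ and $N\ge1$,
\[
\fa_N\le D\,\eta(\rho)^N,\qquad f_N\le D\,\eta(\rho)^{N-1}.
\]
For independent potentials with $D\le2$, we have $\fa_N\ge\rho^{NM}$. For separable potentials with $\ell=1$, we have $\fa_N\ge q^{N\lfloor M/2\rfloor}$, and also $\fa_N\ge\rho^{N(M+1)/2}$ if $M$ is odd. In this last model, if $M$ is odd or $\mu$ is uniform on a finite set, then
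\begin{equation}\label{eq:sharp}
\log\fa_N=-\frac{NM}{2}\log\frac1\rho+O(N\log^2M),
\end{equation}
where the implied constant depends only on $D$ and $\rho$.
\end{thm}

The proof is in Section \ref{sec:proofs}. The exponent of the augmented bound in \cite[Theorem 4]{CLS} has order $N\log M$, whereas the true order for these product potentials is $NM$. The vanilla bound in \cite[Theorem 5]{CLS} becomes informative only when $N$ has order $\log M$. Theorem \ref{thm:FD} shows that $f_2$ is already exponentially small in $M$. Since $f_N\ge\fa_N$, it also shows that $\log(1/f_N)$ has order $NM$ for large $M$, uniformly in $N\ge2$, in each model for which we give a lower bound.

\subsection{Finite element discretization}
We use continuous piecewise linear elements on the standard Kuhn triangulation. In units of $h$, the cube with lowest corner $\mathbf x$ is cut into the $D!$ simplices with vertices
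\[
\mathbf x,\quad\mathbf x+\mathbf e_{\sigma(1)},\quad\mathbf x+\mathbf e_{\sigma(1)}+\mathbf e_{\sigma(2)},\quad\dots,\quad\mathbf x+\mathbf e_1+\dots+\mathbf e_D,
\]
one for each permutation $\sigma$. With $\phi_{\mathbf x}$ the hat function of the interior node $\mathbf x$, put
\[
\bK_{\mathbf{xy}}=\int\nabla\phi_{\mathbf x}\cdot\nabla\phi_{\mathbf y},\qquad\bV_{\mathbf{xy}}=\int V\phi_{\mathbf x}\phi_{\mathbf y}.
\]

\begin{thm}\label{thm:FEM}
Let $D\ge1$. Suppose that $V$ is constant on each mesh cube and that its values are independent, with atoms at most $\rho\in(0,1)$. Suppose also that $|V|\le v_{\max}<(M+1)^2$. Put $\theta=(1+2^{1-D}(1-\rho))^{-1}$. Then, for all $N\ge1$,
\[
\fa_N\le D\,\eta(\theta)^N,\qquad f_N\le D\,\eta(\theta)^{N-1}.
\]
\end{thm}

The proof is in Section \ref{sec:proofs}. For $D=1$ and iid values with largest atom $\rho$, the order $NM$ of the exponent is optimal. Indeed, with probability at least $\rho^{N(M+1)}$ all sampled potentials are constant, and then the reflection of the interval commutes with every matrix.

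\section{Conclusion and outlook}
For diagonal noise, we have replaced the spectral hypotheses behind \eqref{eq:old} by the parameter $\tau(\bK)$. For discrete Schr\"odinger operators, we have shown that the smallest possible number of samples gives a trivial centralizer with probability exponentially close to one. The prefactors in \eqref{eq:eta} are large, so these bounds are informative on fine grids.

Some rates remain undetermined. In the setting of \eqref{eq:sharp}, our upper and lower bounds for the vanilla sample set have leading exponents $(N-1)M/2$ and $NM/2$. We have no matching lower bound for independent potentials with $D\ge3$, or for finite elements with $D\ge2$. We also do not know whether $\tau\ge C\log d$ alone allows a bounded number of samples in Theorem \ref{thm:general}.

\section{Additional proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:tau}]
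The elements of $\cX$ are the matrices $\bX=\sum_ay_a\bu_a\bu_a^T$ with $\sum_ay_a=0$, so $\kappa=d-1$. We have $\partial_j\bX=0$ exactly when $\mathbf e_j$ is an eigenvector of $\bX$, that is, when $y_a$ is constant on $T_j$.

Fix a subspace $\cY\subseteq\cX$ of dimension $r\ge1$, and regard $y_1,\dots,y_d$ as points of its dual. Their affine span has dimension $r$, and the affine span of $\{y_a:a\in T_j\}$ has dimension $\dim\partial_j\cY$. Choose affinely independent points $p_0,\dots,p_r$ among the $y_a$. Define the \emph{level} of $a$ as the least $i$ for which $y_a$ lies in the affine span of $p_0,\dots,p_i$. Points of distinct levels are affinely independent. Thus $\dim\partial_j\cY\ge n_j-1$, where $n_j$ is the number of levels that meet $T_j$. Each of the $r+1$ levels is a nonempty proper subset of $[d]$, so it has at least $m$ mixed sites. Therefore
\[
\sum_j\dim\partial_j\cY\ge\frac12\sum_{j:\,n_j\ge2}n_j\ge\frac{(r+1)m}{2},
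\]
and $\tau\ge m/2$.

Now take $\Sigma$ with exactly $m$ mixed sites and let $\mathbf P=\sum_{a\in\Sigma}\bu_a\bu_a^T$. Then $\partial_j\mathbf P\ne0$ exactly at the mixed sites. The line spanned by the traceless part of $\mathbf P$ shows that $\tau\le m$. Moreover, $\mathbf P$ commutes with every diagonal matrix that is constant on the mixed sites, so $\fa_N\ge\rho^{Nm}$. Finally, $\rho^{-N}\ge(8m)^2$ implies $8\tau\rho^N\le\rho^{N/2}$. The third bound of Theorem \ref{thm:general} then gives $\fa_N\le(d-1)\rho^{N\tau/16}\le(d-1)\rho^{Nm/32}$.
\end{proof}

Both applications use the following criterion.

\begin{lemma}\label{lem:spread}
Let $\bR=\sum_ev_e\bB_e$ be a finite sum, where the $v_e$ are independent with atoms at most $\rho$, and the $\bB_e$ are deterministic square matrices with $\bigcap_e\ker\bB_e=0$. Suppose that the indices split into $\chi$ classes, within each of which the matrices $\bB_e$ have pairwise disjoint sets of nonzero rows. Then $\bR$ is $(1-\rho)/\chi$-spread.
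\end{lemma}

\begin{proof}
Fix $F$ and $G$. The map $y\mapsto(\bB_eG(y))_e$ has the same rank as $G$. Hence, for some class $E$, the map $y\mapsto(\bB_eG(y))_{e\in E}$ has rank $r\ge(\rank G)/\chi$. By disjointness of the rows, $y\mapsto\sum_{e\in E}\bB_eG(y)$ also has rank $r$. Choose $r$ vectors of $\cY$ and $r$ output coordinates on which this last map is the identity matrix. Each chosen coordinate lies in a nonzero row of exactly one $\bB_e$ with $e\in E$.

Condition on the $v_e$ with $e\notin E$. The map $y\mapsto\bR G(y)-F(y)$ then has an $r\times r$ submatrix
\[
\mathbf C+\operatorname{diag}(v_{e(1)},\dots,v_{e(r)}),
\]
where $\mathbf C$ is fixed and $e(i)\in E$. Let $r_e$ count the occurrences of $e$, so that $\sum_er_e=r$. Replace the $v_e$ by indeterminates $x_e$. The resulting matrix has rank $r$ over the field of rational functions. Now substitute $x_e=v_e$, one index at a time.

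Before substituting for $x_e$, choose a nonzero minor of maximal size. It has degree at most $r_e$ in $x_e$. Suppose that the substitution $x_e=z$ lowers the rank by $k_z$. The submatrix defining the minor then has nullity at least $k_z$ at $x_e=z$, so $(x_e-z)^{k_z}$ divides the minor. Thus $\sum_zk_z\le r_e$, and the expected loss of rank is at most $\rho r_e$. The final expected rank is at least $(1-\rho)r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:FD}]
Fix a direction $i\in[D]$ and take the layers $\{\mathbf x:x_i=j\}$. Both $\bK$ and $\bA$ are block tridiagonal, and their off-diagonal blocks are nonzero multiples of the identity.

For independent potentials, let $\bR_j$ be the restriction of $\bV$ to layer $j$. For separable potentials, condition on every factor except $\bV_{1,i}=\operatorname{diag}(v_1,\dots,v_M)$. We may then take $\bR_j=v_j\bigotimes_{i'\ne i}\bV_{1,i'}$, and the tensor product is invertible because $\mu(\{0\})=0$. In both models, Lemma \ref{lem:spread} applies with $\chi=1$ to $\bR_j$ and to $\bR_j\oplus\bR_{j+1}$. Hence Assumption \ref{as:layers}(a) holds with $\theta=\rho$.

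A matrix that is block diagonal in all $D$ directions is diagonal. If it also commutes with $\bA^{(1)}$, whose graph is connected, it is scalar. Theorem \ref{thm:layers} and a union bound over the directions give the upper bounds.

For the lower bounds, first consider a separable potential with $\ell=1$. Let $\mathbf J$ be the $M\times M$ reversal matrix. With probability $q^{N\lfloor M/2\rfloor}$, the first factor of every sample commutes with $\mathbf J$. Then $\mathbf J\otimes\bI$ lies in the augmented centralizer.

If $M$ is odd, then $\bu=(1,0,-1,0,1,\dots)^T$ is an eigenvector of the one-dimensional Laplacian. With probability at least $\rho^{N(M+1)/2}$, the first factor of every sample is constant on the odd sites. Then $\bu\bu^T\otimes\bI$ lies in the augmented centralizer. Since $q=\rho$ for a uniform law, these two bounds and the upper bound prove \eqref{eq:sharp}.

For independent potentials with $D\le2$, the matrix $\bK$ has an eigenvector supported on at most $M$ sites. This is clear for $D=1$. For $D=2$, take the standard example $\bu(x_1,x_2)=(-1)^{x_1}\mathbf 1_{x_1=x_2}$. With probability at least $\rho^{NM}$, every sampled potential is constant on its support. The projection onto this eigenvector then lies in the augmented centralizer.
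\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:FEM}]
Fix a direction $i$ and use the same layers. The matrices $\bK$ and $\bV$ are symmetric and block tridiagonal. We check Assumption \ref{as:layers}(b).

\paragraph{Invertibility.} On a Kuhn simplex, the partial derivatives of a linear function are its difference quotients along the $D$ edges parallel to the axes. Each simplex has volume $h^D/D!$. By translation invariance, each axis-parallel edge at an interior node belongs to $D!$ simplices. Hence $\bK$ has diagonal entries $2Dh^{D-2}$, entries $-h^{D-2}$ between axis neighbours, and no other nonzero entries. In particular $\bK_{j,j+1}=-h^{D-2}\bI$.

The absolute row sums of $\bV$ are at most $v_{\max}\int\phi_{\mathbf x}=v_{\max}h^D<h^{D-2}$. Therefore $\bA_{j,j+1}$ is invertible. The entries of $\bA$ between axis neighbours are nonzero for the same reason, so its graph is connected.

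\paragraph{Spreadness.} Write $\bV=\sum_ev_e\bB_e$, where $e$ runs over the cubes and $(\bB_e)_{\mathbf{xy}}=\int_e\phi_{\mathbf x}\phi_{\mathbf y}$. Condition on the values in the two boundary slabs in direction $i$. For $1\le j<M$, let $\bR_j$ be the sum over the cubes between layers $j$ and $j+1$. These matrices are independent.

Classify the cubes of one slab by the parities of their other $D-1$ coordinates. Distinct cubes in one class share no vertex. The condition on rows in Lemma \ref{lem:spread} thus holds with $\chi=2^{D-1}$, both for $\bR_j$ and for its off-diagonal blocks. It remains to check the condition on kernels.

The matrix $\bB_e$ is positive definite on the vertices of $e$ that are interior nodes, since it is the Gram matrix of linearly independent functions. Every node of the two layers is a vertex of a cube in the slab. So the matrices $\bB_e$ of the slab have no common nonzero kernel vector on these two layers.

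For the off-diagonal blocks, note that two vertices of a cube share one of its simplices exactly when they are comparable coordinatewise. Let $\mathbf y$ be a node of layer $j+1$, and let $e$ be the cube with highest corner $\mathbf y$. The only vertex of $e$ in layer $j+1$ that is comparable with $\mathbf y-\mathbf e_i$ is $\mathbf y$. Hence row $\mathbf y-\mathbf e_i$ of the $(j,j+1)$ block of $\bB_e$ is a positive multiple of the coordinate functional at $\mathbf y$. Since $\mathbf y$ was arbitrary, these blocks have trivial common kernel. For the $(j+1,j)$ blocks, take $\mathbf y$ in layer $j$, the cube with lowest corner $\mathbf y$, and the row $\mathbf y+\mathbf e_i$.

Assumption \ref{as:layers}(b) therefore holds with $\alpha=2^{1-D}(1-\rho)$. Apply Theorem \ref{thm:layers} in each of the $D$ directions. As in the previous proof, a union bound and the connectivity of the graph of $\bA^{(1)}$ give both estimates.
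\end{proof}

\begin{thebibliography}{99}
\bibitem{BK} J.~Bourgain and A.~Klein. Bounds on the density of states for Schr\"odinger operators. \emph{Invent. Math.}, 194:41--72, 2013.
\bibitem{CLS} F.~Cole, Y.~Lu, and S.~Sehgal. A theory of diversity for random matrices with applications to in-context learning of Schr\"odinger equations. arXiv:2601.12587, 2026.
\bibitem{CLXZ} F.~Cole, Y.~Lu, W.~Xu, and T.~Zhang. In-context learning of linear systems: Generalization theory and applications to operator learning. arXiv:2409.12293, 2024.
\bibitem{DKSS} Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. \emph{SIAM J. Comput.}, 42(6):2305--2328, 2013.
\bibitem{Faust} M.~Faust. Reducibility and diagonal equality strata for finite Jacobi pencils. arXiv:2609.28490, 2026.
\bibitem{GN} S.~Ganguly and A.~Nachmias. Eigenfunctions of Bernoulli Schr\"odinger operators have almost full support. arXiv:2612.35493, 2026.
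\bibitem{LG} O.~Lindblad and E.~Guerrero. Simple eigenvalues and non-vanishing eigenvectors of the Anderson model. arXiv:2512.00278, 2025.
\bibitem{RS} A.~Russell and R.~Sundaram. A note on the asymptotics and computational complexity of graph distinguishability. \emph{Electron. J. Combin.}, 5:R23, 1998.
\bibitem{Shapiro} B.~Shapiro. Reducibility of spectral curves of finite Jacobi pencils. arXiv:2605.14817, 2026.
\bibitem{WPS} X.~Wang, P.~Pemberton-Ross, and S.~G. Schirmer. Symmetry \& controllability for spin networks with a single-node control. arXiv:1012.3695, 2010.
\end{thebibliography}

\end{document}
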